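\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Isolated eigenvalues of quasi-Toeplitz matrices:\\ polynomial-time computation up to a backward error,\\ and the limits of truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quasi-Toeplitz (QT) matrix of size $k$ is a semi-infinite matrix $A=T(a)+E$, where the scalar Toeplitz matrix $T(a)$ has at most $k$ nonzero diagonals on each side of the main one and $E$ vanishes outside its leading $k\times k$ block. The problem of finding all the isolated points of the spectrum of $A$ on $\ell^2$ is studied. A deterministic algorithm is given that, for normalized $A$, returns a QT matrix of the same size within distance $\delta$ of $A$, together with the complete list of its isolated eigenvalues, with multiplicities and within an error $\epsilon$. The bit cost is polynomial in $k$, $\log(1/\delta)$ and $\log(1/\epsilon)$. Without the perturbation the list need not have length polynomial in $k$: a real QT matrix with symmetric Toeplitz part can have $k^{\Omega(\log k)}$ isolated eigenvalues. Finally, the order $N$ of a finite section that approximates all the isolated eigenvalues is shown to be doubly exponential in the worst case. For Gaussian integer data of $L$ bits, $N=\exp(2^{O(k)}L)\log(1/\epsilon)$ suffices. For some integer matrices with entries of $O(k\log k)$ bits, a section of order $N\ge k$ separates a certain eigenvalue from the essential spectrum only if $N\ge\exp(2^{\Omega(k^{1/4})})$.
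\end{abstract}

\section{Introduction}
Given a Laurent polynomial $a(z)=\sum_{j=-m}^na_jz^j$, let $T(a)=(a_{j-i})_{i,j\ge1}$. We say that $A=T(a)+E$ is a quasi-Toeplitz (QT) matrix \emph{of size $k$} if $1\le m,n\le k$ and $e_{i,j}=0$ whenever $\max(i,j)>k$. Such matrices describe translation invariant models on a half-line with a local boundary condition. They occur in queueing theory, in the stability analysis of difference schemes \cite{BW,BLS}, and in lattice models with edge states \cite{CAOV}.

The spectrum of $A$ on $\ell^2$ contains the spectrum of $T(a)$, which is explicitly known \cite{BG}. The computational problem lies in the remaining part. Bini, Iannazzo, Meini, Meng and Robol \cite{BIMMR} reduce it to a finite nonlinear eigenvalue problem, to which they apply Newton's iteration, starting from the eigenvalues of the $N\times N$ leading section $A_N$. This works well in their experiments, but nothing certifies that all the eigenvalues have been found. They leave open the problem of estimating a value of $N$ that guarantees this.

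Guarantees are known in special cases or in asymptotic form. For Hermitian tridiagonal matrices, Webb and Olver \cite{WO} obtain the discrete spectrum, with error control, from the zeros of a single polynomial. Zeros of the Kreiss--Lopatinskii determinant outside the unit disk are counted by winding numbers in \cite{BLS}. The limit of the spectra of the finite sections is described in \cite{SS,BW,KS}. For a general band, the eigenvalues are zeros of an algebraic function with up to $\binom{m+n}{m}$ branches, so that elimination leads to a problem of exponential size. We know of no earlier algorithm for the whole spectrum with a cost polynomial in the bandwidth and in the number of digits.

\subsection{Main results}
By an \emph{isolated eigenvalue} we mean an isolated point of $\spec(A)$. Eigenvalues that belong to $\spec(T(a))$, some of which are also computed in \cite{BIMMR}, are not included in this term. We measure the data by $\|A\|_\Sigma=\sum_j|a_j|+\sum_{i,j}|e_{i,j}|$, which bounds the operator norm.

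Our first result, Theorem \ref{th:alg}, is a deterministic algorithm for the whole spectrum. If $\|A\|_\Sigma\le1$, it returns a QT matrix $\widetilde A$ of size $k$ with $\|\widetilde A-A\|_\Sigma\le\delta$, and all the isolated eigenvalues of $\widetilde A$, with their algebraic multiplicities, within an error $\epsilon$. The bit cost is polynomial in $k$, $\log(1/\delta)$ and $\log(1/\epsilon)$. Nothing is assumed about the conditioning of the eigenvalues or about their distance from the essential spectrum. The matrix $\widetilde A$ has at most $k^{O(1)}\log^2(1/\delta)$ isolated eigenvalues.

The second result explains why $A$ is perturbed. A Hermitian QT matrix of size $k$ has at most $k$ isolated eigenvalues, by the min-max principle. In contrast, Theorem \ref{th:many} gives real QT matrices of size $k$, with positive semidefinite Toeplitz part, that have $k^{c\log k}$ distinct negative isolated eigenvalues. Hence no regular matrix pencil of order polynomial in $k$ can contain all the isolated eigenvalues. Moreover, a method that obtains at most one eigenvalue from each eigenvalue of $A_N$ needs a superpolynomial $N$.

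The third result concerns the truncation problem of \cite{BIMMR}. If the data are Gaussian integers and $\|A\|_\Sigma\le2^L$, then each isolated eigenvalue is within $\epsilon$ of an eigenvalue of $A_N$ as soon as $N\ge\exp(2^{O(k)}L)\log(1/\epsilon)$ (Theorem \ref{th:upper}). The double exponential cannot be avoided. For some integer matrices with entries of $O(k\log k)$ bits, there is an isolated eigenvalue that no section of order $k\le N<\exp(2^{ck^{1/4}})$ approximates with relative error at most 1 (Theorem \ref{th:lower}).

Several ideas are borrowed. Perturbing the input to obtain a provably efficient eigensolver is the strategy of \cite{BGKS} for finite matrices. Counting the zeros of a small determinant from an upper bound and from lower bounds at a few points is used for randomly perturbed Toeplitz matrices in \cite{SV}. Theorem \ref{th:many} relies on Carstensen's lower bound for parametric shortest paths \cite{Car,MS,GR}, whose relation with Newton polygons is studied in \cite{HY}, and on Valiant's representation of sums over paths by determinants \cite{Val}. The link with QT matrices comes from the observation that a symbol of degree $O(w^2)$ provides powers of $|\lambda|$ whose exponents differ by an amount exponentially small in $w$.

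\subsection{Paper organization}
Section 2 introduces a determinantal equation for the eigenvalues and bounds all its branches. Section 3 describes and analyzes the algorithm. Section 4 constructs matrices with many isolated eigenvalues, and Section 5 deals with finite sections. Section 6 lists some open problems.

\section{Preliminaries}
We assume $a_{-m}a_n\ne0$ and set $d=m+n$. The unit circle is denoted by $\mathbb T$, and $T_k(\cdot)$ and $E_k$ are leading $k\times k$ blocks. The constants in the $O(\cdot)$ notation are absolute. Let $\xi_1,\ldots,\xi_d$ be the zeros of
\[
b_\lambda(z)=z^m(a(z)-\lambda).
\]
Recall from \cite[Chapter 1]{BG} that $T(a)-\lambda I$ is invertible if $b_\lambda$ has no zero on $\mathbb T$ and exactly $m$ zeros inside $\mathbb T$. In all other cases it is not a Fredholm operator of index zero, and therefore neither is $A-\lambda I$. The set $\spec(T(a))$ is the union of the curve $a(\mathbb T)$ and of some components of its complement, so it has no isolated points.

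\subsection{A determinantal equation}
For a set $\mathcal I$ of $m$ indices, define
\[
l_{\mathcal I}(z)=\prod_{i\in\mathcal I}(1-\xi_i/z),\qquad
u_{\mathcal I}(z)=a_n\prod_{i\notin\mathcal I}(z-\xi_i),\qquad
S_{\mathcal I}=T_k(u_{\mathcal I})T_k(l_{\mathcal I})+E_k ,
\]
so that $u_{\mathcal I}l_{\mathcal I}=a-\lambda$. With the zeros ordered by increasing modulus, consider the open sets
\[
G_\rho=\{\lambda:|\xi_m|<\rho<|\xi_{m+1}|\},\qquad G=\bigcup_{\rho>0}G_\rho .
\]
For $\lambda\in G$ we write $l$, $u$ and $S(\lambda)$ for the objects associated with the $m$ zeros of smallest modulus. They are holomorphic in $\lambda$. The function
\[
f(\lambda,t)=\det(S(\lambda)+tI_k),\qquad\lambda\in G,
\]
is a monic polynomial of degree $k$ in $t$.

We will perturb $A$ by means of two real parameters. For $\rho>0$, let $A(\rho,t)$ be the QT matrix with symbol $a(\rho z)$ and correction $(\rho^{j-i}e_{i,j})+t\diag(I_k,0)$. As the next result shows, $t$ moves the zeros of $f$ and leaves the essential spectrum fixed, whereas $\rho$ does the opposite.

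\begin{proposition}\label{prop:det}
The Toeplitz part of $A(\rho,t)$ has spectrum $\mathbb C\setminus G_\rho$, and
\[
\spec(A(\rho,t))=(\mathbb C\setminus G_\rho)\cup\{\lambda\in G_\rho:f(\lambda,t)=0\}.
\]
The isolated eigenvalues of $A(\rho,t)$ are the isolated zeros of $f(\cdot,t)$ in $G_\rho$. The algebraic multiplicity of each of them is its order as a zero.
\end{proposition}
\begin{proof}
Let $\rho=1$ and $\lambda\in G_1$. Then $T(a)-\lambda I=T(u)T(l)$, where $T(u)$ is upper triangular, $T(l)$ is lower triangular, and both are invertible. Partition these factors after $k$ rows and columns, and call $\mathcal U$ and $\mathcal L$ their nonzero off-diagonal blocks. Block multiplication gives
\begin{equation}\label{eq:schur}
A(1,t)-\lambda I=
\begin{bmatrix}I&\mathcal U\\0&T(u)\end{bmatrix}
\begin{bmatrix}S(\lambda)+tI_k&0\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\\mathcal L&T(l)\end{bmatrix}.
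\end{equation}
The outer factors are invertible and holomorphic in $\lambda$, and such factors preserve algebraic multiplicities \cite{GS}. Together with the facts recalled above, this proves the claims for $\rho=1$. In general, the zeros become $\xi_i/\rho$ and the factors become $u(\rho z)$ and $l(\rho z)$. Thus $S$ is replaced by $\Delta^{-1}S\Delta$, with $\Delta=\diag(\rho,\ldots,\rho^k)$, and the determinant is unchanged.
\end{proof}

\subsection{Bounds valid on every branch}
\begin{lemma}\label{lem:bounds}
Let $L\ge1$, $|a_n|\ge2^{-L}$, $\|A\|_\Sigma\le2^L$, $|t|\le1$ and $|\lambda|\le2^{L+1}$. For every $\mathcal I$ the following hold.
\begin{enumerate}
\item[(a)] $|\xi_i|\le2^{O(L)}$ and $|\det(S_{\mathcal I}+tI_k)|\le2^{O(k(k+L))}$.
\item[(b)] Let $\lambda$ move along a path of diameter at most $\eta$ in the disk $|\lambda|\le2^{L+1}$, and follow the zeros continuously. Then each zero moves by at most $d\,2^{O(L)}\eta^{1/d}$, and $\det(S_{\mathcal I}+tI_k)$ changes by at most $2^{O(k^2L)}\eta^{1/d}$.
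\end{enumerate}
\end{lemma}
\begin{proof}
The first estimate is Cauchy's bound. Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients. Landau's inequality gives
\[
\|u_{\mathcal I}\|_1\|l_{\mathcal I}\|_1\le|a_n|\prod_i(1+|\xi_i|)\le2^d|a_n|\prod_i\max(1,|\xi_i|)\le2^d\|b_\lambda\|_1 ,
\]
which proves (a).

For (b), let $\lambda_0$ be the initial point. A zero $\xi$ of $b_\lambda$ satisfies $|b_{\lambda_0}(\xi)|=|\lambda-\lambda_0|\,|\xi|^m$. Hence it lies in one of the $d$ disks of radius $2^{O(L)}\eta^{1/d}$ centered at the zeros of $b_{\lambda_0}$. By continuity it stays in one component of their union. Finally, the determinant is a polynomial in $\xi_1,\ldots,\xi_d$, bounded by $2^{O(k^2L)}$ on a polydisk of radius $2^{O(L)}$. Cauchy's estimate gives a bound of the same form for its gradient.
\end{proof}

\section{The algorithm}
Let $\|A\|_\Sigma\le1$ and $0<\delta,\epsilon\le1/2$. We may assume that $\delta$ and $\epsilon$ are powers of 2. Set $L=\lceil\log_2(64k^2/\delta)\rceil$. We first round the real and imaginary parts of the data to multiples of $2^{-L}$, making $a_{-m}$ and $a_n$ nonzero. This changes $A$ by at most $\delta/4$, and we keep the name $A$ for the rounded matrix. Lemma \ref{lem:bounds} now applies for $|\lambda|\le100$.

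We look for $\widetilde A=A(\rho,t)$ with
\begin{equation}\label{eq:range}
0\le t\le\delta/(4k),\qquad 1\le\rho\le1+\delta/(16k).
\end{equation}
Each parameter contributes at most $\delta/4$ to $\|\widetilde A-A\|_\Sigma$. Thus $\widetilde A$ is within $\delta$ of the input, and its spectrum lies in the disk $|\lambda|\le2$.

In this section ``polynomial'' means polynomial in $k$, $L$ and $\log(1/\epsilon)$. We use two standard facts on algebraic numbers of polynomial degree and bit size \cite{BPR,Pan}. They can be compared exactly in polynomial time, and a nonzero one has modulus at least $2^{-\mathrm{poly}}$. Moreover, the zeros of a polynomial of polynomial degree, with coefficients in the field generated by a bounded number of them and of polynomial bit size, can be approximated to polynomially many bits in polynomial time.

\subsection{Covering the plane}
Call $\lambda$ \emph{critical} if $b_\lambda$ has a multiple zero. The critical points of the $\lambda$-plane are the values of $a$ at the zeros of $z^{m+1}a'(z)$, so there are at most $d$ of them. On a disk that avoids them, the zeros $\xi_i(\lambda)$ can be labelled as holomorphic functions.

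Set $H=C_0k^3L$ and $\eta=2^{-H}$, where the absolute integer constant $C_0$ is fixed in Lemma \ref{lem:terminal}. A closed square of diameter $r$ is \emph{regular} if its distance from the critical points is at least $16r$. Starting from $Q_0=[-2,2]^2$, we split into four each square that is not regular and has diameter larger than $\eta$. The final squares that are not regular are called \emph{terminal}. At each level, a critical point prevents only $O(1)$ squares from being regular. Therefore $Q_0$ is covered by $O(dH)$ squares, all of diameter larger than $\eta/2$.

Next we determine which of the $\binom dm$ branches are relevant in a square $Q$. Consider the set
\[
X_Q=\{(\lambda,s):\ \lambda\in Q,\ s>0,\ b_\lambda(z)\ne0\text{ for }|z|=s\}\subset\mathbb R^3 .
\]
Compute a cylindrical algebraic decomposition of $\mathbb R^5$, with coordinates $(\lambda,s,z)$, adapted to $\operatorname{Re}b_\lambda(z)$, $\operatorname{Im}b_\lambda(z)$, $|z|^2-s^2$, $s$, and the equations of the sides of $Q$. The number of variables and of polynomials is fixed. Hence there are $k^{O(1)}$ cells, and they are computed, with an algebraic sample point in each, in polynomial time \cite[Chapter 11]{BPR}.

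The set $X_Q$ is a union of cells of the induced decomposition of $\mathbb R^3$. These cells are path connected, so the number of zeros of $b_\lambda$ of modulus less than $s$ is constant on each of them. We keep the cells where this number is $m$, and call their projections on the $\lambda$-plane \emph{patches}. Each patch $\Pi$ comes with a sample point $\lambda_\Pi\in\Pi$. The patches of $Q$ cover $Q\cap G$, and the total number of patches is
\[
M\le k^{O(1)}H .
\]
By lifting paths in the cell, we see that any $\lambda\in\Pi$ is joined to $\lambda_\Pi$ by a path in $Q\cap G$. Along this path the $m$ smallest zeros are continued into the $m$ smallest zeros.

\subsection{Choosing $t$}
Set $\tau=\delta/(4k^2M)$ and consider the $kM+1$ values $t=j\tau$, $j=0,\ldots,kM$. The $M$ monic polynomials $f(\lambda_\Pi,\cdot)$ have $kM$ zeros altogether, and each zero is at distance less than $\tau/2$ from at most one of these values. Hence for one of them $|f(\lambda_\Pi,t)|\ge(\tau/2)^k$ for all $\Pi$. Evaluating the determinants with error at most $(\tau/2)^k/8$, we find in polynomial time a value $t$ such that
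\begin{equation}\label{eq:low}
|f(\lambda_\Pi,t)|\ge\tfrac12(\tau/2)^k=2^{-O(k(L+\log H))}\qquad\text{for every patch }\Pi .
\end{equation}
From now on $t$ is fixed.

\begin{lemma}\label{lem:terminal}
If $C_0$ is large enough, then $f(\cdot,t)$ has no zero in the patches of the terminal squares.
\end{lemma}
\begin{proof}
If $\lambda$ belongs to such a patch, Lemma \ref{lem:bounds}(b) gives $|f(\lambda,t)-f(\lambda_\Pi,t)|\le2^{O(k^2L)-H/d}$. Here $H/d\ge C_0k^2L/2$, while $\log H\le\log C_0+O(L)$. For large $C_0$ the difference is smaller than the bound in \eqref{eq:low}.
\end{proof}

\subsection{Computing the zeros of a branch}
Let $\Pi$ be a patch of a regular square of diameter $r$. The zeros $\xi_i(\lambda)$ are holomorphic in the disk $\mathcal D_\Pi=\{|\lambda-\lambda_\Pi|<16r\}$. Let $\mathcal I_\Pi$ be the set of indices of the $m$ smallest zeros at $\lambda_\Pi$, and define
\[
g_\Pi(\lambda)=\det(S_{\mathcal I_\Pi}(\lambda)+tI_k),\qquad\lambda\in\mathcal D_\Pi .
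\]
This function is holomorphic in the whole disk, even where the disk leaves $G$. It coincides with $f(\cdot,t)$ near each point of $\Pi$. By Lemma \ref{lem:bounds}(a) and \eqref{eq:low}, there is an integer $\beta=O(k^2L)$, the same for all patches, such that
\begin{equation}\label{eq:beta}
\sup_{\mathcal D_\Pi}|g_\Pi|\le e^\beta|g_\Pi(\lambda_\Pi)| .
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $0<\gamma<1$. In time polynomial in $k$, $L$ and $\log(1/\gamma)$ one can compute a multiset $Z_\Pi$ of at most $2\beta$ points, with $|y-\lambda_\Pi|\le3r$ for $y\in Z_\Pi$, that has the following property. There is a bijection, moving each point by at most $\gamma$, between $Z_\Pi$ and a sub-multiset of the zeros of $g_\Pi$ that contains all the zeros in $|\lambda-\lambda_\Pi|\le2r$ with their multiplicities.
\end{lemma}
\begin{proof}
Put $x=(\lambda-\lambda_\Pi)/(16r)$ and rescale $g_\Pi$ to a function $g$ with $|g|\le1$ for $|x|<1$ and $|g(0)|\ge e^{-\beta}$. By Jensen's formula, $g$ has at most $2\beta$ zeros $x_j$ in $|x|<1/2$. Write
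\[
g(x)=g_0(x)\prod_j\frac{2(x-x_j)}{1-4\bar x_jx}.
\]
In $|x|<1/2$ the function $g_0$ has no zeros and satisfies $|g_0|\le1$, and $|g_0(0)|\ge e^{-\beta}$. For $|x|\le1/4$, Harnack's inequality gives $|g_0(x)|\ge e^{-3\beta}$, and the $j$th factor has modulus at least $|x-x_j|$.

Let $\theta=\gamma/(1000\beta)$, and let $\mathcal W$ be the union of the open disks of radius $\theta$ centered at the $x_j$. The components of $\mathcal W$ have diameter at most $4\beta\theta$, and
\[
|g(x)|\ge e^{-3\beta}\theta^{2\beta}\qquad\text{for }|x|\le1/4,\quad x\notin\mathcal W .
\]
Let $p$ be a polynomial with $|p-g|<e^{-3\beta}\theta^{2\beta}$ for $|x|\le1/4$. Its zeros in this disk lie in $\mathcal W$. By Rouch\'e's theorem, $p$ and $g$ have the same number of zeros in each component of $\mathcal W$ that meets $|x|\le1/5$. We approximate the zeros of $p$ within $\theta$ and keep the approximations of modulus at most $1/6$. These are matched, within $5\beta\theta$, with zeros of $g$ that include all those in $|x|\le1/8$. Since $16r<100$, returning to the variable $\lambda$ gives $Z_\Pi$.

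It remains to compute $p$. The Taylor coefficients of $g$ are bounded by 1, so it is enough to compute the first $O(\beta\log(1/\theta))$ of them to polynomially many bits. Each $\xi_i(\lambda)$ is a local inverse of $a$, and its Taylor coefficients are given by Lagrange's inversion formula. The only divisions are by integers and by powers of $\xi_i(\lambda_\Pi)$ and $a'(\xi_i(\lambda_\Pi))$. The latter two are nonzero algebraic numbers of polynomial degree and bit size. The series of $g_\Pi$ is then the determinant of a $k\times k$ matrix of truncated series, which is computed without divisions \cite{Ber}. These computations have polynomial length and polynomial formal degree, so a polynomial working precision is sufficient.
\end{proof}

The same Taylor series allow us to evaluate each branch $\xi_i$ at the points of $Z_\Pi$.

\subsection{Choosing $\rho$ and selecting the eigenvalues}
The lists $Z_\Pi$ contain at most $\nu_0=2\beta M$ points altogether. Some of them may belong to the wrong branch, and some may be repeated. We now remove both kinds.

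Set $\tau'=\delta/(16kd\nu_0)$. By Lemma \ref{lem:bounds}(b) there is $\gamma_0$, with $\log(1/\gamma_0)$ polynomial, such that moving $\lambda$ by at most $\gamma_0$ moves each $\xi_i$ by less than $\tau'/4$. We apply Lemma \ref{lem:zeros} with
\[
\gamma=\min(\epsilon,\gamma_0,\eta)/(20\nu_0).
\]
The polynomials $b_y$, for $y\in\bigcup_\Pi Z_\Pi$, have at most $d\nu_0$ zeros. Hence one of the numbers $1+j\tau'$, $j=0,\ldots,d\nu_0$, is at distance at least $\tau'/2$ from all their moduli. We compute one, $\rho$, for which this distance is at least $\tau'/4$. Then \eqref{eq:range} holds, and
\begin{equation}\label{eq:clear}
b_\lambda\text{ has no zero of modulus }\rho\quad\text{if }|\lambda-y|\le\gamma_0\text{ for some }y\in\textstyle\bigcup_\Pi Z_\Pi .
\end{equation}

We \emph{accept} $y\in Z_\Pi$ if $\{i:|\xi_i(y)|<\rho\}=\mathcal I_\Pi$. This is decided in polynomial time because of the margin $\tau'/4$. We group the accepted points of all the lists into \emph{classes}, by linking any two points at distance at most $2\gamma$. For each class we choose a patch $\Pi$ that has the largest number of accepted points in the class, and we output these points.

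\begin{lemma}\label{lem:select}
The function $f(\cdot,t)$ has at most $\nu_0$ zeros in $G_\rho$, counted with multiplicity. They are in bijection with the output, and the bijection moves each point by at most $\epsilon$.
\end{lemma}
\begin{proof}
By \eqref{eq:clear}, the set $\{i:|\xi_i(\lambda)|<\rho\}$ is constant on the convex set $\mathcal D_\Pi\cap\{|\lambda-y|\le\gamma_0\}$. Thus $y\in Z_\Pi$ is accepted if and only if this set equals $\mathcal I_\Pi$ at the zero matched with $y$. In that case the zero lies in $G_\rho$, and $g_\Pi=f(\cdot,t)$ near it. So the accepted points of a single list are matched injectively with zeros of $f(\cdot,t)$ in $G_\rho$, repeated according to multiplicity.

Conversely, let $\lambda\in G_\rho$ be a zero of $f(\cdot,t)$. It belongs to $\spec(\widetilde A)\subset Q_0$, hence to some patch $\Pi$. By Lemma \ref{lem:terminal}, the square of $\Pi$ is regular. Then $\lambda$ is a zero of $g_\Pi$ and is matched with an accepted point $y\in Z_\Pi$. Let $\lambda'$ be any zero of $f(\cdot,t)$ with $|\lambda'-\lambda|\le\min(\gamma_0,\eta)/2$. We have $|\lambda'-\lambda_\Pi|\le2r$ and $|\lambda'-y|\le\gamma_0$. Therefore $g_\Pi=f(\cdot,t)$ near $\lambda'$, and $\lambda'$ is represented with its full multiplicity among the accepted points of the same list $Z_\Pi$.

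Points matched with the same zero are in the same class, so each zero is associated with exactly one class. The points of a class and the associated zeros form a set of diameter at most $2\gamma\nu_0\le\min(\epsilon,\gamma_0,\eta)/10$. By the first paragraph, no list has more accepted points in the class than the total multiplicity of these zeros. By the second paragraph, some list has exactly that many.
\end{proof}

The procedure is summarized in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{All the isolated eigenvalues}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A QT matrix $A$ of size $k$ with $\|A\|_\Sigma\le1$; tolerances $\delta,\epsilon$.
\ENSURE A QT matrix $\widetilde A$ and approximations to its isolated eigenvalues.
\STATE Round the data to $L$ bits.
\STATE Subdivide $Q_0$ and compute the patches with their sample points.
\STATE Choose $t$ satisfying \eqref{eq:low}.
\STATE Compute $Z_\Pi$ for each patch of each regular square.
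\STATE Choose $\rho$ satisfying \eqref{eq:clear}, and set $\widetilde A=A(\rho,t)$.
\STATE Form the classes of accepted points, and output a largest sublist from each class.
\end{algorithmic}
\end{algorithm}

Since $\nu_0\le k^{O(1)}L^2$, Proposition \ref{prop:det} and Lemma \ref{lem:select} yield our first theorem.

\begin{theorem}\label{th:alg}
Let $A$ be a QT matrix of size $k$ with $\|A\|_\Sigma\le1$, and let $0<\delta,\epsilon\le1/2$. Algorithm \ref{alg} reads $O(\log(k/\delta))$ bits of each coefficient and performs, deterministically, a number of bit operations polynomial in $k$, $\log(1/\delta)$ and $\log(1/\epsilon)$. It returns a QT matrix $\widetilde A=T(\widetilde a)+\widetilde E$ of size $k$ and numbers $\mu_1,\ldots,\mu_\nu$ such that:
\begin{enumerate}
\item $\|\widetilde A-A\|_\Sigma\le\delta$;
\item $\widetilde A$ has exactly $\nu$ isolated eigenvalues $\lambda_1,\ldots,\lambda_\nu$, counted with algebraic multiplicity, and they can be ordered so that $|\lambda_j-\mu_j|\le\epsilon$;
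\item $\spec(\widetilde A)=\spec(T(\widetilde a))\cup\{\lambda_1,\ldots,\lambda_\nu\}$;
\item $\nu\le Ck^C\log^2(1/\delta)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

Information on the input matrix follows in the usual way. Let $\epsilon\le\delta$, and let $\Omega$ be a disk in which $\spec(A)$ consists of isolated eigenvalues. Assume that $\|(A-\lambda I)^{-1}\|<1/(2\delta)$ on $\partial\Omega$. Then the Riesz projections of $A$ and $\widetilde A$ for $\Omega$ have the same rank, and $\spec(\widetilde A)$ is farther than $\delta$ from $\partial\Omega$. Hence $\Omega$ contains as many $\mu_j$ as eigenvalues of $A$.

\section{The number of isolated eigenvalues}
In this section we show that the bound in item 4 cannot be replaced by a polynomial in $k$ alone.

\subsection{Fractional powers from the resolvent}\label{sec:frac}
Fix an integer $w\ge7$. Set $D=w(w+1)/2$ and $P=\operatorname{lcm}(1,\ldots,w)$, so that $P\ge2^w$ \cite{Nair}. Define the integer polynomials
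\[
h(y)=\prod_{p=1}^w(wy-p)^p,\qquad q(y)=h(y)^2,\qquad h_p(y)=\frac{h(y)}{wy-p}.
\]
Let $J=T(z+z^{-1})$. Its spectral measure with respect to $\bm e_1$ is $d\sigma=\frac1{2\pi}\sqrt{4-y^2}\,dy$ on $[-2,2]$. The integer vector $\bm v_p=h_p(J)\bm e_1$ vanishes after its first $D$ entries. For $x>0$ put
\[
\varphi_p(x)=\bm v_p^T(q(J)+xI)^{-1}\bm v_p=\int\frac{h_p(y)^2}{q(y)+x}\,d\sigma(y).
\]

\begin{lemma}\label{lem:frac}
There is $B=2^{O(w^2\log w)}$ such that $B^{-1}\le x^{1/(2p)}\varphi_p(x)\le B$ for $0<x\le1$ and $p=1,\ldots,w$.
\end{lemma}
\begin{proof}
Put $\zeta=wy-p$ and write $q=\kappa\zeta^{2p}$, so that $h_p^2=\kappa\zeta^{2p-2}$. Then
\begin{equation}\label{eq:kappa}
\kappa\le(3w)^{2D}\ \text{ and }\ \frac{d\sigma}{d\zeta}\le1\ \text{ on }[-2,2],\qquad
\kappa\ge4^{-D}\ \text{ and }\ \frac{d\sigma}{d\zeta}\ge\frac1{5w}\ \text{ for }|\zeta|\le\tfrac12 .
\end{equation}
The substitution $\zeta=x^{1/(2p)}s$ gives
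\[
x^{1/(2p)}\varphi_p(x)=\int\frac{\kappa s^{2p-2}}{\kappa s^{2p}+1}\,\frac{d\sigma}{d\zeta}\,ds .
\]
The integrand is at most $(3w)^{2D}$ for $|s|\le1$ and at most $s^{-2}$ otherwise. For $1/4\le s\le1/2$ it is at least $16^{-w}/(5w(1+4^D))$.
\end{proof}

Products of these functions have exponents on a very fine grid.

\begin{lemma}\label{lem:crt}
For each integer $0\le\alpha<P$ there are integers $c_1,\ldots,c_w\ge0$ such that $\sum_pc_p/p=w+\alpha/P$ and $\sum_pc_p\le D$.
\end{lemma}
\begin{proof}
The numbers $1/p$ generate the additive group $P^{-1}\mathbb Z$. So we may choose $0\le c_p<p$, for $p\ge2$, with $\sum_{p\ge2}c_p/p\equiv\alpha/P$ modulo 1. The required $c_1$ is then an integer between 1 and $w$.
\end{proof}

\subsection{From networks to QT matrices}
A \emph{network} is a directed acyclic graph with a source and a sink, in which each edge $e$ has a real weight $\omega_e$ and a label $p(e)\in\{1,\ldots,w\}$. We associate with it the function
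\[
F(x)=\sum_\pi\prod_{e\in\pi}\omega_e\varphi_{p(e)}(x),
\]
where $\pi$ ranges over the paths from the source to the sink.

\begin{proposition}\label{prop:net}
For each network with $R$ edges there is a real QT matrix $A$ of size $2DR$, with symbol $a(z)=q(z^R+z^{-R})\ge0$ on $\mathbb T$, such that $-x<0$ is an isolated eigenvalue of $A$ if and only if $F(x)=1$. If the weights are integers, so are the entries of $A$.
\end{proposition}
\begin{proof}
Let $A_0=q(J)\otimes I_R$. The matrix $q(J)$ differs from $T(q(z+z^{-1}))$ only in its leading $2D\times2D$ block. Thus $A_0$ is a positive semidefinite QT matrix of size $2DR$ with symbol $a$. Number the edges from 1 to $R$, and let $V$ be the matrix whose $e$th column is the Kronecker product of $\bm v_{p(e)}$ and the $e$th unit vector of $\mathbb R^R$. Then
\[
V^T(A_0+xI)^{-1}V=\Phi(x):=\diag(\varphi_{p(e)}(x)).
\]
Let $W_{e,e'}=\omega_{e'}$ if $e'$ starts where $e$ ends, or if $e$ ends at the sink and $e'$ starts at the source. Let $W_{e,e'}=0$ otherwise, and set
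\[
A=A_0-VWV^T .
\]
For $x\notin(-\infty,0]$, the matrix $A+xI$ is invertible if and only if $\det(I-W\Phi(x))\ne0$. The two rules that define $W$ give $W\Phi=\mathcal N+\bm b\bm c^T$, where $\mathcal N$ is nilpotent. Here $b_e=1$ on the edges entering the sink, $c_e=\omega_e\varphi_{p(e)}$ on the edges leaving the source, and the other components are zero. Therefore
\begin{equation}\label{eq:val}
\det(I-W\Phi(x))=1-\bm c^T\sum_{j\ge0}\mathcal N^j\bm b=1-F(x).
\end{equation}
This function is holomorphic outside $(-\infty,0]$ and tends to 1 as $x\to+\infty$, so its zeros there are isolated.
\end{proof}

\subsection{A superpolynomial lower bound}
We use the following result of Carstensen \cite{Car}, with the bound on the coefficients given in \cite{MS} and \cite[Theorem 1]{GR}. We have changed the sign of the costs.

\begin{theorem}\label{th:car}
There is $c_0>0$ such that, for all large $s$, there is a directed acyclic graph with at most $s$ vertices, a source and a sink, that has the following property. Its edges have values $\alpha_e\theta+\beta_e$, where $\alpha_e,\beta_e$ are integers of $O(\log^3s)$ bits, and the maximum value of a path from the source to the sink is a piecewise linear function of $\theta\in\mathbb R$ with at least $s^{c_0\log s}$ pieces.
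\end{theorem}

\begin{theorem}\label{th:many}
There is $c>0$ such that, for all large $k$, there is a real QT matrix of size $k$, with symmetric positive semidefinite Toeplitz part, that has at least $k^{c\log k}$ distinct negative isolated eigenvalues.
\end{theorem}
\begin{proof}
Take the graph of Theorem \ref{th:car} with $s=\lfloor k^{1/4}\rfloor$. Delete the vertices that are on no path from the source to the sink, and number the others $1,\ldots,s'$ in topological order. Adding the same multiple of $j-i$ to the slope of each edge $e=(i,j)$ changes the values of all the paths by the same linear function. So we may assume $0\le\alpha_e<P$, with $w=O(\log^3s)$.

Choose points $\theta_0<\cdots<\theta_\nu$ in the interiors of distinct pieces, with $\nu+1\ge s^{c_0\log s}$. We now allow real $\beta_e$. After a translation of $\theta$ and a small generic perturbation of the $\beta_e$, all the $\theta_i$ are positive, the optimal path $\pi_i$ at $\theta_i$ is unique, and the paths $\pi_i$ are distinct. Adding a constant to $\beta_e$ on the edges that leave the source, we make all the optimal values positive.

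Give independent uniform signs $\varsigma_e=\pm1$ to the edges, and let the sign of a path be the product of the signs of its edges. Two distinct paths have opposite signs with probability $1/2$. Hence we can fix the signs so that the signs of $\pi_0,\ldots,\pi_\nu$ change at least $\nu/2$ times.

By Lemma \ref{lem:crt}, each edge $e=(i,j)$ can be replaced by a chain of at most $D+ws$ edges whose labels satisfy $\sum1/p=w(j-i)+\alpha_e/P$. Give the first edge of the chain the weight $\varsigma_eX^{\beta_e}$, where $X>1$, and the others the weight 1. The resulting network has $R\le s^2(D+ws)$ edges, so $2DR\le k$ for large $k$.

Set $x_i=X^{-2P\theta_i}$. By Lemma \ref{lem:frac}, the contribution of a path $\pi$ to $F(x_i)$ has the sign of $\pi$. Its modulus is within a factor $B^R$ of
\[
X^{Pw(s'-1)\theta_i+\sum_{e\in\pi}(\alpha_e\theta_i+\beta_e)} .
\]
The exponent is largest, and positive, for $\pi=\pi_i$ only. So for large $X$ the number $F(x_i)-1$ has the sign of $\pi_i$, for every $i$. Thus $F-1$ has at least $\nu/2$ positive zeros, and Proposition \ref{prop:net} concludes the proof.
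\end{proof}

Isolated eigenvalues of finite multiplicity persist under sufficiently small perturbations. The same count is therefore attained on an open set of QT matrices of size $k$. Since $X$ is large, the entries in this construction have very different magnitudes. The theorem bounds the count in terms of $k$, and it is not a lower bound in terms of the length of a fixed point input.

\section{Choosing the truncation size}
It follows from the theory of the finite section method \cite{BS} that every isolated eigenvalue of $A$ is a limit of eigenvalues of $A_N$. Here we estimate how large $N$ must be.

\subsection{A size that is always sufficient}
\begin{theorem}\label{th:upper}
There is an absolute constant $C$ with the following property. Let $A$ be a QT matrix of size $k$ with Gaussian integer data, $a_{-m}a_n\ne0$ and $\|A\|_\Sigma\le2^L$, where $L\ge1$. If $0<\epsilon\le1/2$ and
\[
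N\ge\exp(2^{Ck}L)\log(1/\epsilon),
\]
then each isolated eigenvalue of $A$ is within $\epsilon$ of an eigenvalue of $A_N$.
\end{theorem}
\begin{proof}
We denote by $\Lambda$ any quantity bounded by $2^{O(k)}L$, not necessarily the same at each occurrence. Write $f=f(\cdot,0)$, and let $\lambda_0\in G_1$ be an isolated zero of $f$.

\emph{An equation for $\lambda_0$.} Let $j_0=k\binom dm$ and consider $a_n^{j_0}\prod_{\mathcal I}(y-\det S_{\mathcal I})$. The product is symmetric in the $\xi_i$, has Gaussian integer coefficients, and has degree at most $j_0$ in each $\xi_i$. Hence the whole expression is a polynomial in $y$ and $\lambda$ with Gaussian integer coefficients, of degree at most $j_0$ in $\lambda$. Let $\chi(\lambda)$ be the coefficient of the lowest power of $y$ that occurs. By Lemma \ref{lem:bounds}(a), the coefficients of $\chi$ are bounded by $e^\Lambda$.

Near a point that is not critical, $\chi$ equals $\pm a_n^{j_0}$ times the product of the branches $\det S_{\mathcal I}$ that do not vanish identically. On the component of $G_1$ that contains $\lambda_0$, the function $f$ is one of these branches. Consequently
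\begin{equation}\label{eq:chi}
|\chi(\lambda)|\le e^\Lambda|f(\lambda)|
\end{equation}
on this component, for $|\lambda|\le2^{L+1}$. In particular $\chi(\lambda_0)=0$.

\emph{A lower bound for $f$.} Each zero $\xi$ of $b_{\lambda_0}$ satisfies $\chi(a(\xi))=0$. So it is an algebraic number of degree $2^{O(k)}$ and logarithmic height at most $\Lambda$. Liouville's inequality \cite[Chapter 3]{Wal} states that a nonzero algebraic number of degree $j$ and absolute logarithmic height $\mathfrak h$ has modulus at least $e^{-j\mathfrak h}$. We apply it to $\xi\bar\xi-1$ and to the differences of distinct zeros of $\chi$. In view of Lemma \ref{lem:bounds}(b), we obtain numbers $\vartheta,r_0\in[e^{-\Lambda},1]$ with two properties. First, $\bigl||\xi_i|-1\bigr|\ge\vartheta$ for $|\lambda-\lambda_0|\le r_0$. Second, $\chi$ has no other zero within $2r_0$ of $\lambda_0$. With $r=\min(\epsilon,r_0)$, inequality \eqref{eq:chi} yields
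\begin{equation}\label{eq:circle}
|f(\lambda)|\ge e^{-\Lambda}r^{j_0}\ge\exp(-\Lambda\log(1/\epsilon))\qquad\text{for }|\lambda-\lambda_0|=r .
\end{equation}

\emph{The truncation error.} Let $|\lambda-\lambda_0|\le r$. By Cauchy's estimate on $|z|=1\pm\vartheta/2$, the coefficients of index $\pm j$ of $1/u$ and $1/l$ are at most $(2/\vartheta)^de^{-\vartheta j/3}$. Partition
\[
Y=(T(a)-\lambda I)^{-1}=T(1/l)T(1/u)
\]
after $N-k$ rows and columns. The $(i,j)$ entries of $Y$ and of $T(1/(a-\lambda))$ differ by at most $e^{\Lambda-\vartheta(i+j)/3}$. Hence $Y_{22}$ differs in norm by at most $e^{\Lambda-\vartheta N/3}$ from $T(1/(a-\lambda))=T(1/u)T(1/l)$. The latter matrix has the inverse $T(l)T(u)$, of norm at most $e^\Lambda$. For $N$ as in the statement, it follows that $\|Y_{22}^{-1}\|\le e^\Lambda$ and that $T_{N-k}(a-\lambda)$ is invertible, with
\[
T_{N-k}(a-\lambda)^{-1}=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}.
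\]
The first $k$ rows of $Y_{12}$ have norm at most $e^{\Lambda-\vartheta N/3}$. So the same bound holds for the difference between the leading $k\times k$ blocks of this inverse and of $Y$.

By \eqref{eq:schur}, $S(\lambda)$ is the Schur complement of the trailing block of $A-\lambda I$. Let $S^{(N)}(\lambda)$ be the corresponding $k\times k$ Schur complement in $A_N-\lambda I$. Since $m,n\le k$, the two complements involve only the leading blocks just compared. Thus
\[
|\det S^{(N)}(\lambda)-f(\lambda)|\le e^{\Lambda-\vartheta N/3}.
\]
If $C$ is large enough, this is smaller than the bound in \eqref{eq:circle}. By Rouch\'e's theorem, $\det S^{(N)}$ has a zero in $|\lambda-\lambda_0|<r$, and this zero is an eigenvalue of $A_N$.
\end{proof}

\subsection{A doubly exponential size can be necessary}
We return to the notation of Section \ref{sec:frac}. Let $Q_r$ be the leading $r\times r$ section of $q(J)$. For $r\ge2D$, let $\varphi_p^{(r)}(x)=\bm v_p^T(Q_r+xI)^{-1}\bm v_p$, where $\bm v_p$ is truncated to length $r$. The next lemma shows that truncation removes the distinction between the different exponents.

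\begin{lemma}\label{lem:finite}
The constant $B=2^{O(w^2\log w)}$ can be chosen so that, for $r\ge2D$ and $p=1,\ldots,w$,
\[
Q_r\succeq(4r)^{-2D}I,\qquad B^{-1}\sqrt r\le\varphi_p^{(r)}(0)\le8r .
\]
\end{lemma}
\begin{proof}
Let $\bm g$ vanish after its first $r'$ entries, and let $\bm g'=(J-y_0I)\bm g$ with $|y_0|\le1$. Solving the recurrence backwards gives $g_i=\sum_{j>i}U_{j-i-1}(y_0/2)g'_j$. The Chebyshev polynomials of the second kind satisfy $|U_j(y_0/2)|\le2$. Hence
\begin{equation}\label{eq:hardy}
|g_1|\le2\sqrt{r'}\,\|\bm g'\|,\qquad\|\bm g\|\le2r'\|\bm g'\| .
\end{equation}
Applying the second inequality to the $D$ linear factors of $h$, with $r'\le2r$, we find $\|h(J)\bm g\|\ge(4r)^{-D}\|\bm g\|$ for $\bm g$ supported in the first $r$ entries. This is the first claim.

Such vectors have the form $g(J)\bm e_1$, where $g$ is a polynomial of degree less than $r$. Therefore
\[
\varphi_p^{(r)}(0)=\max_{\deg g<r}\frac{(\int gh_p\,d\sigma)^2}{\int g^2q\,d\sigma}.
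\]
The first entry of $(gh_p)(J)\bm e_1$ is $\int gh_p\,d\sigma$, and $wJ-pI$ maps this vector to $(gh)(J)\bm e_1$. So the first inequality in \eqref{eq:hardy}, with $r'=2r$, gives the upper bound.

For the lower bound take $g=h_p\psi^j$, where $\psi=1-\zeta^2/(9w^2)$, $\zeta=wy-p$ and $j=\lfloor(r-D)/2\rfloor\ge r/6$. We have $0\le\psi\le1$ on $[-2,2]$, and $\psi^j\ge1/2$ for $|\zeta|\le1/(2\sqrt j)$. By \eqref{eq:kappa}, for some $B_1=2^{O(w^2\log w)}$,
\begin{align*}
\int gh_p\,d\sigma&\ge\frac{4^{-D}}{10w}\int_0^{1/(2\sqrt j)}\zeta^{2p-2}\,d\zeta\ge B_1^{-1}j^{-(2p-1)/2},\\
\int g^2q\,d\sigma&\le(3w)^{4D}\int_{\mathbb R}\zeta^{4p-2}e^{-2j\zeta^2/(9w^2)}\,d\zeta\le B_1j^{-(4p-1)/2}.
\end{align*}
The quotient is at least $B_1^{-3}\sqrt j$.
\end{proof}

\begin{theorem}\label{th:lower}
There is $c>0$ such that, for all large $k$, there is a QT matrix $A$ of size $k$ with integer entries of $O(k\log k)$ bits that has the following properties. Its Toeplitz part is symmetric, and its spectrum is an interval $[0,\max_{\mathbb T}a]$. The matrix $A$ has an isolated eigenvalue $\lambda$ with
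\[
-\exp(-2^{ck^{1/4}})<\lambda<0 .
\]
If $N\ge k$ and $A_N$ has an eigenvalue $\mu$ with $|\mu-\lambda|\le|\lambda|$, then $N\ge\exp(2^{ck^{1/4}})$.
\end{theorem}
\begin{proof}
Take an integer $B\ge32$ for which Lemmas \ref{lem:frac} and \ref{lem:finite} hold, and set $K=w+1$. Apply Lemma \ref{lem:crt} with $\alpha=P-1$, and replace each label 1 by two labels 2. We obtain labels $p_1,\ldots,p_{K'}\ge2$ with
\[
\sum_{i=1}^{K'}1/p_i=K-1/P,\qquad 2K\le K'\le2D .
\]
Consider a network made of two chains from the source to the sink, with $R=K+K'$ edges in total, for which
\[
F(x)=\varphi_1(x)^K-\Gamma\prod_{i=1}^{K'}\varphi_{p_i}(x),\qquad\Gamma=(2B)^{K+K'}.
\]
Let $A$ be given by Proposition \ref{prop:net}. Its size is $2DR=O(w^4)$ and its entries have $O(w^4\log w)$ bits. We choose $w$ of order $k^{1/4}$ so that $2DR\le k$.

By Lemma \ref{lem:frac}, for $0<x\le1$,
\[
B^{-K}-\Gamma B^{K'}x^{1/(2P)}\le x^{K/2}F(x)\le B^K-\Gamma B^{-K'}x^{1/(2P)} .
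\]
Thus $F(2^{-P})<0$, whereas $F(x)\to+\infty$ as $x\to0^+$. So $A$ has an isolated eigenvalue $\lambda\in(-2^{-P},0)$.

Now let $N\ge k$ and $r=\lfloor N/R\rfloor\ge2D$. Up to a permutation, the section of order $N$ of $A_0$ is a direct sum of matrices $Q_{r_e}$, one for each edge, with $r\le r_e\le\min(2r,N)$. Let $|\mu|\le\frac14(4N)^{-2D}$. By Lemma \ref{lem:finite}, $|\mu|$ is at most a quarter of the smallest eigenvalue of $Q_{r_e}$. The spectral theorem then gives
\[
|\varphi_p^{(r_e)}(-\mu)-\varphi_p^{(r_e)}(0)|\le\tfrac13\varphi_p^{(r_e)}(0),
\qquad\text{whence}\qquad
\frac{\sqrt r}{2B}\le|\varphi_p^{(r_e)}(-\mu)|\le32r .
\]
The computation \eqref{eq:val} applies to $A_N$ as well. It shows that $\mu$ is an eigenvalue of $A_N$ only if $F^{(N)}(-\mu)=1$, where $F^{(N)}$ is formed with the functions $\varphi_{p(e)}^{(r_e)}$. But $K'\ge2K$, so that
\[
|F^{(N)}(-\mu)|\ge\Gamma\Bigl(\frac{\sqrt r}{2B}\Bigr)^{K'}-(32r)^K\ge(64r)^K-(32r)^K>1 .
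\]
Hence every eigenvalue of $A_N$ has modulus larger than $\frac14(4N)^{-2D}\ge N^{-k}$. If one of them satisfies $|\mu-\lambda|\le|\lambda|$, then $N^{-k}\le2^{1-P}$, that is, $N\ge2^{(P-1)/k}$. Since $P\ge2^w$, both claims follow.
\end{proof}

In this example $|\lambda|$ is the distance from $\lambda$ to the essential spectrum. The theorem concerns the eigenvalues of $A_N$ themselves. It does not exclude that an iteration started farther away converges to $\lambda$.

\section{Conclusions and open problems}
The whole spectrum of a scalar QT matrix can be computed in polynomial time if a backward error is allowed. The exact list of isolated eigenvalues can be superpolynomially long in $k$, and the finite sections that resolve it can have doubly exponential order.

Algorithm \ref{alg} has been designed for its analysis. We have not optimized the degree of its cost, and we have not implemented it. A practical version might replace the algebraic decomposition with curve tracing, and use the Newton iteration of \cite{BIMMR} to refine the points of $Z_\Pi$.

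Three questions remain open. The largest number of isolated eigenvalues of a QT matrix of size $k$ lies between $k^{\Omega(\log k)}$ and the bound $2^{O(k)}$ that follows from the degree of $\chi$ in the proof of Theorem \ref{th:upper}. Any network for which $F-1$ has more sign changes would improve the lower bound through Proposition \ref{prop:net}. The growth of $\log\log N$ lies between $k^{1/4}$ and $k$ for data of polynomial length, and the correct exponent is not known. Finally, for block symbols the factorization used in Proposition \ref{prop:det} may fail to exist, and extending Theorem \ref{th:alg} to that case requires a further argument.

\end{document}
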